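# How many service times must a cut contain? Tight gaps for the Delivery Man Problem with open time windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential assignment formulation of the Delivery Man Problem with Time Windows has one service time variable for each position of the route. We ask how strong it becomes when all valid inequalities containing at most $k$ of these variables are added, with no restriction on the routing variables or the departure time. We consider the case in which the depot has a closed time window and the $n$ customers have only earliest times. For arbitrary nonnegative travel times and $1\le k\le\log_2 n$, the worst-case integrality gap is shown to be
$$\Theta\Big(n^{1/(k+2)}\Big(\frac1k+\frac{k}{\log n}\Big)\Big),$$
with absolute constants. The gap is therefore bounded if and only if $k=\Omega(\log n)$. When the travel times satisfy the triangle inequality, $k=1$ is enough: two explicit families of cuts give a constant gap, whereas the time inequalities originally proposed for the model leave a gap of $\Omega(n)$.

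**Keywords:** Delivery Man Problem; Time windows; Polyhedral analysis; Integrality gap; Sparse cutting planes

## 1. Introduction

An instance of the *Delivery Man Problem with Time Windows* (DMPTW) consists of a depot $0$, a set $N=\{1,\dots,n\}$ of customers, a travel time $c_{ij}\ge0$ for each ordered pair of nodes, and a window $[e_i,l_i]$ for each node. A vehicle leaves the depot and serves every customer once, within its window, waiting when necessary. The objective is to minimize the sum, over the customers, of the time elapsed between departure and service. Throughout this paper the customer windows are *open*, that is, $l_j=\infty$ for $j\in N$.

Heilporn, Cordeau and Laporte [1] introduced a sequential assignment formulation of the DMPTW, in which $\sigma_t$ is the service time of the $t$th customer of the route. For open windows, they showed that most of its time constraints define facets, possibly after strengthening and under mild conditions. The exceptions are the earliest time constraints of positions $3,\dots,n$. The routing part of the model is the time-dependent Traveling Salesman formulation of Picard and Queyranne [2], whose polytope was studied by Abeledo et al. [3]. Positional time variables also occur in machine scheduling; see Queyranne and Schulz [4] and the comparison of formulations by Nogueira et al. [5].

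Constant worst-case guarantees are known under the triangle inequality. For asymmetric instances without time windows, Friggstad and Swamy [6] obtained a constant approximation factor in quasi-polynomial time, and Blauth and Mousavi [7] did so in polynomial time. Both algorithms strengthen a time-indexed linear program with guesses about an optimal route. Das et al. [8] treated earliest times in the symmetric case. In general integer programming, Dey, Molinaro and Wang [9,10] measured the strength of the relaxations formed by all valid inequalities with small or prescribed supports. We know of no such analysis for the time variables of a routing model.

Our question comes from the shape of the facets in [1]. Apart from the constraints linking consecutive positions, each contains at most one of $\sigma_1,\dots,\sigma_n$. Can inequalities of this shape ever give a strong formulation? If not, how many service times must a cut contain? To separate the difficulty of waiting from that of routing, we add to the model *all* valid inequalities with at most $k$ customer service times. These include a complete description of the routing polytope, so the relaxation is exact when no waiting can occur.

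We determine its worst-case gap up to an absolute constant, simultaneously for all $k\ge1$ and $n\ge2$. For $k=1,2,3,\dots$ the gap has order $n^{1/3},n^{1/4},n^{1/5},\dots$, and it becomes bounded only when $k$ reaches the order of $\log n$. The instances in the lower bound violate the triangle inequality. We show that this is unavoidable, since under the triangle inequality one service time per cut gives a constant gap.

Section 2 defines the relaxations and states the main theorem. Its upper and lower bounds are proved in Sections 3 and 4. Section 5 deals with the triangle inequality, and Section 6 concludes.

## 2. The sequential assignment formulation and its relaxations

We assume $n\ge2$ and take $\log$ to base 2. A *route* is an ordering $\pi(1),\dots,\pi(n)$ of $N$. Let $y_{jt}=1$ if $\pi(t)=j$, and let $w^t_{ij}=1$ if $\pi(t-1)=i$ and $\pi(t)=j$. The departure time is $\sigma_0$. With open windows, the model of [1] minimizes $\sum_{t=1}^n(\sigma_t-\sigma_0)$ subject to

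$$\sigma_1-\sigma_0\ge\sum_{j}c_{0j}y_{j1},\qquad \sigma_t-\sigma_{t-1}\ge\sum_{i\ne j}c_{ij}w^t_{ij}\quad (t=2,\dots,n),\tag{1}$$

$$e_0\le\sigma_0\le l_0,\qquad \sigma_t\ge\sum_j e_jy_{jt}\quad(t=1,\dots,n),\tag{2}$$

$$\sum_j y_{jt}=1\quad(t=1,\dots,n),\qquad\sum_{t=1}^n y_{jt}=1\quad(j\in N),\tag{3}$$

$$\sum_{i\neq j} w^t_{ij}=y_{jt},\quad\sum_{i\neq j} w^t_{ji}=y_{j,t-1}\quad(j\in N,\ t=2,\dots,n),\qquad w\ge0,\tag{4}$$

and $y$ binary. Since $w$ determines $y$, points are written $(\sigma,w)$. Let $\mathcal P$ be the convex hull of the feasible solutions, and let OPT be the optimal value. We put
$$Y_{jt}=\sum_{p\le t}y_{jp},\qquad \bar e_j=\max\{0,e_j-l_0\}.$$

The *order* of a linear inequality is the number of variables among $\sigma_1,\dots,\sigma_n$ that have a nonzero coefficient. The coefficients of $\sigma_0$ and $w$ are not counted. We first observe that inequalities of order 0 cannot repair the model.

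**Proposition 1.** *Add to (1)–(4) the strengthened time inequalities (38), (58) and (70) of [1], and all valid inequalities of order 0. For every even $n\ge4$, there is an instance satisfying the triangle inequality on which this relaxation has gap at least $n/8$.*

**Proof.** Split $N$ into sets $N_1\ni1$ and $N_2$ of size $m=n/2$. Arcs from $N_2$ to $N_1$ and arcs entering the depot have travel time $m$. All others have travel time 0. Let $[e_0,l_0]=[-1,0]$, $e_1=1$, and $e_j=0$ for the other customers. A route either uses an arc from $N_2$ to $N_1$ or serves all of $N_2$ after customer 1. Hence $\mathrm{OPT}\ge m$.

Let $w$ be the average of the routes that serve $N_1$ first, so that $y_{1t}\le1/m$ for all $t$. The right-hand sides of (1) vanish. Each remaining time inequality of order 1 bounds $\sigma_t$ or $\sigma_1-\sigma_0$ from below by a weighted sum of the variables $w^p_{ij}$ for a single $p$. On the support of $w$, the weights are at most 1, and they vanish unless $1\in\{i,j\}$. Thus $\sigma_0=0$, $\sigma_1=\dots=\sigma_n=2/m$ is feasible, with value 4. □

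For $k\ge1$, let $\mathcal R_k$ be the set of points that satisfy (1) and every inequality of order at most $k$ valid for $\mathcal P$. Let $\mathrm{LP}_k$ be the optimal value over $\mathcal R_k$. Define $\Gamma_k(n)$ as the least number such that $\mathrm{OPT}\le\Gamma_k(n)\,\mathrm{LP}_k$ on all instances with $n$ customers.

We use the projection description of sparse closures, as in [9]. All random solutions below take finitely many values.

**Lemma 1.** *A point satisfying (1) belongs to $\mathcal R_k$ if and only if, for every set $T$ of at most $k$ positions, some random feasible solution has a mean that agrees with the point in $w$, in $\sigma_0$, and in $\sigma_t$ for $t\in T$.*

**Proof.** The feasible schedules of a route form a polyhedron whose recession cone does not depend on the route. Hence $\mathcal P$ and its projections are polyhedra. The valid inequalities supported on $w$, $\sigma_0$ and $(\sigma_t)_{t\in T}$ therefore describe the projection of $\mathcal P$ on these coordinates. □

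**Theorem 1.** *For open customer windows, arbitrary nonnegative travel times and $1\le k\le\log n$,*
$$\frac{g}{224}\le\Gamma_k(n)\le1256\,g,\qquad\text{where}\quad g=n^{1/(k+2)}\Big(\frac1k+\frac k{\log n}\Big).$$

The constants have not been optimized. Since $k+2\le3k$, the number $u=(\log n)/(3k)$ satisfies
$$g\ge\frac{2^u}{3u}\ge\frac12.\tag{5}$$

**Corollary 1.** *For fixed $k\ge1$, $\Gamma_k(n)=\Theta(n^{1/(k+2)})$. For a sequence $k(n)\ge1$, the gaps $\Gamma_{k(n)}(n)$ are bounded if and only if $k(n)=\Omega(\log n)$.*

**Proof.** The first statement is immediate. If $\varepsilon\log n\le k\le\log n$, then $g\le2^{1+1/\varepsilon}$. Larger $k$ are covered because $\Gamma_k(n)$ is nonincreasing in $k$. If $(\log n)/k(n)$ is unbounded, then so is $g$, by (5). □

## 3. The upper bound

Lemma 1 lets us decompose a fractional point into routes while controlling the service times at $k$ positions of our choice. The next lemma selects these positions.

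**Lemma 2.** *Let $1\le k\le L$ be integers, and let $a_0,\dots,a_{L-1}\ge0$ have sum $A$. There are integers $0=j_0<j_1<\dots<j_p=L$, with $p\le k$, such that*
$$\sum_{i=1}^p a_{j_{i-1}}2^{j_i-j_{i-1}}\le26\,A\,2^{L/k}\Big(\frac1k+\frac kL\Big).$$

Equally spaced indices give $O(A2^{L/k})$, which suffices for fixed $k$. The extra factor, which makes Theorem 1 uniform in $k$, is obtained in the Appendix.

**Proposition 2.** *If $1\le k\le\log n$, then $\Gamma_k(n)\le1256\,g$.*

**Proof.** Let $(\sigma,w)\in\mathcal R_k$ have objective value $Z$. The *rank* of position $t$ is $n+1-t$. Put $s(r)=\sigma_{n+1-r}-\sigma_0$ for $1\le r\le n$, and $s(r)=0$ for $r>n$. By (1), $s$ is nonnegative and nonincreasing. Its sum is $Z$.

For a route $\pi$, let $C_t(\pi)$ be its travel time up to position $t$, and let $E_t(\pi)=\max_{p\le t}\bar e_{\pi(p)}$. In every feasible schedule of $\pi$, the time from departure to the $t$th service is at least $E_t(\pi)$. If the vehicle leaves at $l_0$ and serves everyone as early as possible, this time is at most $C_t(\pi)+E_t(\pi)$. Moreover, $C_t$ is a sum of right-hand sides of (1), and is thus linear in $w$. Every random route with mean $w$ therefore satisfies
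$$\mathrm{OPT}\le Z+\sum_{t=1}^n\mathbb E[E_t].\tag{6}$$

Let $K=\lceil n^{1/(k+2)}/k\rceil$. Then $K\le n$, and $K\le g+1\le3g$ by (5).

*Ranks at most $K^2$.* Let $H$ consist of $K$ customers with the largest values $\bar e_j$, and let $\theta=\min_{j\in H}\bar e_j$. Lemma 1 with $T=\{t\}$ gives
$$\sigma_t-\sigma_0\ge\bar e_jY_{jt}\quad(j\in N),\qquad\text{and}\qquad\sigma_t-\sigma_0\ge\theta\quad\text{if }t>n-K.$$
The second inequality holds because any $n-K+1$ customers include a member of $H$. It implies $K\theta\le Z$.

On every route, $E_t$ is at most $\theta$ plus the sum of $\bar e_j$ over the members of $H$ in the first $t$ positions. Hence *every* random route with mean $w$ has
$$\mathbb E[E_t]\le\theta+\sum_{j\in H}\bar e_jY_{jt}\le\theta+K(\sigma_t-\sigma_0).$$
The positions of rank at most $K^2$ thus contribute at most $K^2\theta+KZ\le2KZ$ to (6).

*Larger ranks.* Let $L=\lceil\frac{k}{k+2}\log n\rceil+2k$ and $r_j=K^22^j$. Since $4^k\ge k^2$, we have $r_L\ge n$. Also,
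$$L\ge k,\qquad L\ge\tfrac13\log n,\qquad 2^{L/k}\le8n^{1/(k+2)}.$$
Put $a_j=r_js(r_j)$. By monotonicity, $a_0\le\sum_{r\le r_0}s(r)$, and $a_j\le2\sum_{r_{j-1}<r\le r_j}s(r)$ for $j\ge1$. Hence $\sum_ja_j\le2Z$.

Take $j_0,\dots,j_p$ from Lemma 2. Let $T$ consist of the positions of ranks $r_{j_0},\dots,r_{j_{p-1}}$, omitting ranks above $n$. Use in (6) the random route that Lemma 1 provides for $T$. As $E_t$ is nondecreasing in $t$, every position with rank in $(r_{j_{i-1}},r_{j_i}]$ has $\mathbb E[E_t]\le s(r_{j_{i-1}})$. The ranks above $K^2$ therefore contribute at most
$$\sum_{i=1}^p r_{j_i}s(r_{j_{i-1}})=\sum_{i=1}^pa_{j_{i-1}}2^{j_i-j_{i-1}}\le26\cdot2Z\cdot8\cdot3g=1248\,gZ.$$
Altogether, $\mathrm{OPT}\le(1+2K+1248g)Z\le1256\,gZ$. □

The proof explains the exponent. For fixed $k$, each controlled position covers a factor of about $K$ in rank, and the first factor $K^2$ needs no controlled position. This leads to $K^{k+2}\approx n$.

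## 4. The lower bound

**Proposition 3.** *Let $m>k\ge1$ and $K\ge17$ be integers, and let $n\ge(3K)^{m+1}$. Then*
$$\Gamma_k(n)\ge\frac{(m-k)K}{4m+8}.$$

The instance has $m$ consecutive levels. A route must incur a long wait in all but $k$ of them. However, for any $k$ prescribed levels, some random route rarely incurs such a wait in those levels, and its mean $w$ does not depend on the levels prescribed. Parity conditions are used to hide the location of the waits from $w$.

### 4.1. The instance

Let $J=\binom m{k+1}\le2^m$. For each $(k+1)$-subset $I$ of $\{1,\dots,m\}$ and each $h\in I$, create a *group* $(I,h)$ of $K$ *switches*, said to be of *level* $h$. The $q=(k+1)K$ switches created for $I$ form the *ring* $I$, and are numbered $1,\dots,q$ within it. Each switch $a$ has five *items* of its own, denoted $x_a^0,x_a^1,u_a^0,u_a^1,u_a^*$.

We first build an acyclic digraph $D$. Some of its vertices are labelled by items, and the others are called *separators*. The digraph is a series of pieces. Each piece ends with a separator, from which the next piece is entered. There are three kinds of pieces.

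- A *chain* is a directed path of separators.
- The *switch piece* of $a$ has entry vertices $0,1$, middle vertices $0,1,*$ and exit vertices $0,1$. The preceding separator has arcs to both entries. Entry $b$ has arcs to middles $b$ and $*$. Middle $b\in\{0,1\}$ has an arc to exit $b$, and middle $*$ has arcs to both exits. Both exits have arcs to the final separator. Entry $b$ is labelled $x_a^b$, and the middles are labelled $u_a^0,u_a^1,u_a^*$. Exit $b$ is labelled $x_{a+1}^{1-b}$ if $a<q$, and $x_1^b$ if $a=q$, within the same ring.
- The *collecting piece* of $a$ has three vertices, labelled $u_a^0,u_a^1,u_a^*$ in this order. Each has an arc from the preceding separator, arcs to the later ones among the three, and an arc to the final separator.

The digraph $D$ consists of an initial chain followed by levels $m,m-1,\dots,1$. Level $h$ consists of the switch pieces of its switches, then a chain of $JK^{h+1}$ separators, then the collecting pieces of its switches. Every item labels exactly two vertices, in different pieces.

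Call a source–sink path of $D$ *exact* if it contains every item exactly once. A switch is *active* on the path if its middle vertex $*$ is used. The labels show that a path is exact if and only if:

(a) in each ring, the exit bit of switch $a$ equals the entry bit of switch $a+1$ for $a<q$, and the exit bit of switch $q$ differs from the entry bit of switch 1;

(b) in each collecting piece, the path takes the two items that it did not take in the middle of the corresponding switch piece.

An inactive switch has equal entry and exit bits. By (a), *every ring has an active switch on every exact path.*

We convert $D$ into a DMPTW instance with the three-node device familiar from Hamiltonicity reductions [11]. Each separator is represented by one customer. Each item gives three customers $\alpha,\beta,\gamma$. One of its two vertices is represented by the sequence $(\alpha,\beta,\gamma)$, and the other by $(\gamma,\beta,\alpha)$. The arcs within these sequences are *free*. For every arc $(v,v')$ of $D$, the arc from the last customer representing $v$ to the first customer representing $v'$ is also free.

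Free arcs and arcs incident with the depot have travel time 0. All other arcs have travel time $mJK$. The depot window is $[-1,0]$. The three customers of an item $u_a^*$ of level $h$ have earliest time $K^{-h}$, and all other customers have earliest time 0.

Each switch accounts for five items and two separators, hence for 17 customers. Level $h$ has at most $JK$ switches, so it accounts for at most $17JK+JK^{h+1}\le2JK^{h+1}$ customers. The total over all levels is less than $3JK^{m+1}\le n$. The length of the initial chain is chosen so that there are exactly $n$ customers.

**Lemma 3.** *The routes of zero travel time are precisely the representations of the exact paths. Moreover, $\mathrm{OPT}\ge(m-k)JK$.*

**Proof.** An exact path clearly gives a route of zero travel time. Conversely, consider such a route. The source of $D$ has no entering free arc, so it is served first. Likewise, the sink is served last. The customer $\beta$ of an item thus lies between two customers, which must be its $\alpha$ and $\gamma$. The route therefore splits into sequences representing vertices of $D$, one for each item and one for each separator. A customer ends the representation of at most one vertex, and begins that of at most one. Consecutive sequences hence correspond to arcs of $D$, and we obtain an exact path.

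A route with positive travel time costs at least $mJK$. On an exact path, at most $k$ levels have no active switch, since any $k+1$ levels carry a ring. If level $h$ has an active switch, the $JK^{h+1}$ customers of its chain are served at time $K^{-h}$ or later. As $\sigma_0\le0$, they contribute at least $JK$. □

### 4.2. The fractional point

On every exact path, a switch piece occupies 10 positions of the route and a collecting piece occupies 7. Each piece therefore occupies a fixed interval of positions. Call a position of level $h$ *late* if it belongs to a collecting piece, and *early* otherwise. Let $\sigma^*$ be 0 at the depot and on the initial chain, and put
$$\sigma_t^*=\begin{cases}(2-1/K)K^{-h-1}&\text{if $t$ is an early position of level }h,\\ K^{-h}&\text{if $t$ is a late position of level }h.\end{cases}$$
This vector is nondecreasing, and its objective value is at most
$$\sum_{h=1}^m\big(2JK^{h+1}\cdot2K^{-h-1}+7JK\cdot K^{-h}\big)\le(4m+8)J.\tag{7}$$

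**Lemma 4.** *There is a vector $w^*$ such that $(\sigma^*,w^*)\in\mathcal R_k$.*

**Proof.** Let $T$ be a set of at most $k$ positions, and let $H$ be the set of levels that meet $T$. For each ring $I$, fix a level $h(I)\in I\setminus H$. Make the following independent random choices:

- in each ring $I$, choose a *pivot* uniformly from the group $(I,h(I))$;
- in each ring, choose the entry bit of switch 1 uniformly;
- toss one coin, which shows heads with probability $1/K$.

Activate the pivots. On heads, also activate all switches in the groups $(I,h)$ with $h\ne h(I)$. Propagate the bit along each ring, changing it only at the pivot, and complete the path according to (b). This gives an exact path.

Every switch is active with probability $1/K$. Whether or not it is active, its entry bit is uniform, and so is its exit bit. Each arc of a switch piece is therefore used with a probability independent of $T$, and its position is fixed. The traversal of a collecting piece is determined by the middle vertex of its switch, whose distribution is also independent of $T$. Consequently, the mean $w^*$ of the random route is the same for all $T$. It is supported on free arcs, so $(\sigma^*,w^*)$ satisfies (1).

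Schedule the random route as follows. Use time 0 at the depot and on the initial chain. Use time $K^{-h}$ throughout level $h$, except that on tails the early positions of the levels $h\in H$ receive time $K^{-h-1}$. These times are nondecreasing. They respect the earliest times, because on tails no switch of a level in $H$ is active.

At an early position of a level $h\in H$, the mean time is
$$\tfrac1K K^{-h}+\big(1-\tfrac1K\big)K^{-h-1}=\big(2-\tfrac1K\big)K^{-h-1}.$$
The mean schedule thus agrees with $\sigma^*$ at the depot and on $T$, and Lemma 1 applies. □

Proposition 3 follows from Lemmas 3 and 4 and from (7).

**Proof of Theorem 1.** The upper bound is Proposition 2. For the lower bound, put $\nu=n^{1/(k+2)}$. If $\nu<102$, then $g<204$ and the trivial bound $\Gamma_k(n)\ge1$ suffices. Otherwise, let
$$j=\lceil k^2/\log n\rceil,\qquad m=k+j,\qquad K=\lfloor\nu/6\rfloor.$$
Then $1\le j\le k$ and $K\ge\max\{17,\nu/7\}$. Since
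$$\frac{\log n}{k+2}-\frac{\log n}{m+1}=\frac{(j-1)\log n}{(k+2)(m+1)}\le1,$$
we have $n^{1/(m+1)}\ge\nu/2\ge3K$, so Proposition 3 applies. Finally, $4m+8\le16k$ and $j/k\ge\frac12(1/k+k/\log n)$. Hence $\Gamma_k(n)\ge jK/(16k)\ge g/224$. □

## 5. Travel times satisfying the triangle inequality

In this section, $c_{jj}=0$ and $c_{ij}\le c_{ih}+c_{hj}$ for all nodes. Symmetry is not assumed.

### 5.1. Valid inequalities

A route that serves $j\in S$ within its first $t$ positions has entered $S$ by then. This gives the following inequalities of order 0, which are positional analogues of the cuts in [6]:
$$\sum_{i\in S}y_{i1}+\sum_{p=2}^t\ \sum_{h\in N\setminus S,\ i\in S}w^p_{hi}\ge Y_{jt}\qquad(j\in S\subseteq N,\ t=1,\dots,n).\tag{8}$$

Let $d_{jt}$ be the larger of $\bar e_j$ and the $t$th smallest of the $n$ numbers $c_{ij}$, $i\in N$. Then $d_{jt}$ is nondecreasing in $t$, and at most $n-t$ customers $i$ have $c_{ij}>d_{jt}$. Consider
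$$\sigma_t-\sigma_0\ge\int_0^\infty\max_{j\in N}\sum_{p\le t:\ d_{jp}>\theta}y_{jp}\;d\theta\qquad(t=1,\dots,n).\tag{9}$$
The integrand is constant between consecutive values of $d$. Choosing one customer on each such interval expresses (9) as a finite family of linear inequalities of order 1, of the star or mixing type [12,13].

To check validity, suppose $\pi(p)=j$. By the triangle inequality, each of the first $p$ customers $i$ has $c_{ij}\le\sigma_p-\sigma_0$. Hence $d_{jp}\le\sigma_p-\sigma_0$. On a route, the integral equals $\max_{p\le t}d_{\pi(p)p}$, which proves (9).

Both families can be separated in polynomial time: (8) by minimum cuts, and (9) by choosing a maximizing customer on each interval.

We rely on two published results.

**(FS)** (Friggstad and Swamy [6], Theorem 1.3 of the arXiv version, with $\rho=2/3$.) There is an absolute constant $\psi$ with the following property. Consider a complete digraph with nonnegative lengths satisfying the triangle inequality. Let $x\geq 0$ be a flow of value 1 from a node $0$ to another node $z$. Suppose that, for each nonempty node set avoiding $0$ and $z$, the entering and leaving flows total at least $4/3$. Then there is a Hamiltonian $0$–$z$ path of length at most $\psi\sum c_{ij}x_{ij}$.

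**(SO)** (Frank [14], Jackson [15].) In an Eulerian directed multigraph, any node $v$ can be isolated by repeatedly replacing two arcs $(i,v),(v,j)$ by $(i,j)$, while preserving the arc-connectivity between every ordered pair of other nodes.

**Theorem 2.** *Assume open customer windows and the triangle inequality. If a point satisfies (1)–(4), (8) and (9) and has objective value $Z$, then $\mathrm{OPT}\le(60\psi+990)Z$. In particular, $\mathrm{OPT}\le(60\psi+990)\,\mathrm{LP}_1$ on such instances.*

### 5.2. Rounding

As in [6], we cover by a short path the customers that are mostly served within a prefix. As in [7], the number of remaining customers halves from one prefix to the next. To join the paths without serving anyone too early, we use (9) and the following result of Asinowski et al. [16], whose short proof we recall.

**Lemma 5 ([16]).** *Let a finite set carry two linear orders, called horizontal and vertical, and let $M\ge1$. There is a partial colouring with $M$ colours with the following property. Whenever a horizontal interval and a vertical initial segment have at least $3M-2$ common elements, these elements include all colours.*

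**Proof.** Insert the elements in vertical order, never changing a colour. Maintain that any two elements of the same colour have at least $M-1$ inserted elements horizontally between them. Suppose that some $3M-2$ horizontally consecutive inserted elements miss a colour. No colour occurs twice among the middle $M$, so one of these is uncoloured. Giving it the missing colour preserves the invariant. Repeat this as long as possible before the next insertion. □

**Proof of Theorem 2.** Let $M=\lfloor\log n\rfloor+1$ and $t_0=0$. For $i=1,\dots,M$, put
$$r_i=2^{M-i},\quad t_i=n+1-r_i,\quad\tau_i=\sigma_{t_i}-\sigma_0,\quad A_i=\{j:Y_{jt_i}\ge2/3\}.$$
The sets $A_i$ are nested, and $A_M=N$. Every position $t$ with rank in $(r_i/2,r_i]$ has $\sigma_t-\sigma_0\ge\tau_i$. Hence
$$\sum_ir_i\tau_i\le2Z.\tag{10}$$
By (9), $\tau_i\ge\bar e_jY_{jt_i}$, so $\bar e_j\le\frac32\tau_i$ for $j\in A_i$.

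*Step 1: there is a path $Q_i$ from the depot, with customer set $A_i$, of length $\ell_i\le\psi\tau_i$.*

Add a node $z$, whose entering arcs have length 0 and whose leaving arcs have length $\max c$. The triangle inequality is preserved. Put $x_{0j}=y_{j1}$, $x_{hj}=\sum_{p=2}^{t_i}w^p_{hj}$ and $x_{jz}=y_{jt_i}$. This is a unit $0$–$z$ flow using no arc into $0$ or out of $z$. By (8), at least $2/3$ enters each subset of $N$ that meets $A_i$. By (1), the cost is at most $\tau_i$.

The flow and cut conditions have rational coefficients, so we may replace $x$ by a rational flow that satisfies them and costs no more. Add a unit of flow on $(z,0)$, scale to integers, and apply (SO) to the nodes of $N\setminus A_i$. Then scale back and delete the return arc. The cost has not increased, and the connectivity from $0$ to each node of $A_i$ is still at least $2/3$. Now (FS) gives $Q_i$.

*Step 2: with $\Lambda_i=\ell_1+\dots+\ell_i$, there is a linear order $\prec$ on $N$ such that*
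$$c_{uv}\le\Lambda_i\quad\text{whenever }u,v\in A_i\text{ and }u\prec v.\tag{11}$$

Order $A_1$ along $Q_1$. Suppose $A_{i-1}$ has been ordered. For $v\in A_i\setminus A_{i-1}$, let $f(v)$ be the $\prec$-last member of $A_{i-1}$ that precedes $v$ on $Q_i$. Insert $v$ just after $f(v)$, or at the beginning if $f(v)$ does not exist. Break ties according to $Q_i$.

The new customers keep their relative order on $Q_i$. An old customer placed after a new customer $v$ also follows $v$ on $Q_i$. In both cases the travel time is at most $\ell_i$. An old customer $u$ placed before $v$ has $c_{uv}\le c_{u,f(v)}+c_{f(v),v}\le\Lambda_{i-1}+\ell_i$. This proves (11).

*Step 3: assigning customers to phases.*

Put $q_{ji}=Y_{jt_i}-Y_{jt_{i-1}}$ and $D_{ji}=d_{j,t_{i-1}+1}$. For $1\le i\le M$ and $1\le\nu\le48M$, create a *token* $(i,\nu)$ of phase $i$ if some $j\in A_i$ has $q_{ji}\ge\nu/(48M)$. Its *owner* is the $\prec$-first such $j$, and its *price* is $D_{ji}$.

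The number of tokens of phase $i$ with price above $\theta$ is at most $48M\max\{q_{ji}:D_{ji}>\theta\}$, an empty maximum being 0. This maximum is at most the integrand of (9) for $t=t_i$. The tokens of phase $i$ therefore have total price at most $48M\tau_i$.

Order the tokens horizontally by the lexicographic order, and vertically by their owners, breaking ties arbitrarily. Colour them by Lemma 5. By averaging, there is a colour whose total prices $\theta_i$ in the phases $i$ satisfy
$$\sum_ir_i\theta_i\le48\sum_ir_i\tau_i.\tag{12}$$

For a customer $j$, let $a_j$ and $b_j$ be the first indices $i$ with $Y_{jt_i}\ge2/3$ and $Y_{jt_i}\ge3/4$, respectively. Then $\sum_{i=a_j}^{b_j}q_{ji}>1/12$. The number of tokens with phase in $[a_j,b_j]$ and owner $\preceq j$ is at least
$$\sum_{i=a_j}^{b_j}\lfloor48Mq_{ji}\rfloor\ge3M.$$
One of them has the chosen colour. Assign $j$ to its phase $i$, and let $o$ be its owner.

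By (11), $c_{oj}\le\Lambda_i$. Also $D_{oi}\le\theta_i$, and at most $n-t_{i-1}-1<2r_i$ customers $u$ have $c_{uo}>D_{oi}$. Therefore
$$|\{u\in N:c_{uj}>\theta_i+\Lambda_i\}|<2r_i.\tag{13}$$

Let $B_i\subseteq A_i$ be the set of customers assigned to phases $1,\dots,i$, and let $B_0=\emptyset$. A customer outside $B_i$ has $Y_{jt_i}<3/4$. By (3), $\sum_j(1-Y_{jt_i})=r_i-1$. Hence $|B_i|\ge n-4r_i$ for $i\ge1$, and $B_M=N$.

*Step 4: joining the paths.*

The vehicle leaves at $l_0$, time is measured from that moment, and all services take place as early as possible. Put
$$\Delta_i=\theta_i+\Lambda_i+\ell_i+\tfrac32\tau_i,\qquad\lambda_i=\Delta_1+\dots+\Delta_i,\qquad\lambda_0=0.$$
We build paths $P_i$ from the depot that serve exactly $B_i$ by time $\lambda_i$. The path $P_0$ is the depot alone, and $P_i=P_{i-1}$ if $B_i=B_{i-1}$.

Otherwise, let $v$ be the first customer of $B_i\setminus B_{i-1}$ on $Q_i$. Cut $P_{i-1}$ after its last node $u$ with $c_{uv}\le\theta_i+\Lambda_i$. Such a node exists because $c_{0v}\le\ell_i$. By (13), fewer than $2r_i$ customers are removed. Append all missing customers of $B_i$ in the order of $Q_i$.

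The first appended customer is either $v$ or a removed customer. In the latter case, the triangle inequality shows that it is reached no later than on $P_{i-1}$. In both cases it is reached by time $\lambda_{i-1}+\theta_i+\Lambda_i$. The remaining travel is at most $\ell_i$, and the remaining waiting is at most $\max_{j\in A_i}\bar e_j\le\frac32\tau_i$. Thus $P_i$ ends by time $\lambda_i$.

We have $|B_{i-1}|\ge n-8r_i$, also for $i=1$. So phase $i$ and all later phases leave the first $\max\{0,n-10r_i\}$ customers of $P_{i-1}$ in place. On the route $P_M$, at most $10r_i$ customers are therefore served after time $\lambda_{i-1}$, and none after $\lambda_M$. Its cost is at most $10\sum_ir_i\Delta_i$.

Finally, $\sum_ir_i\Lambda_i\le2\sum_ir_i\ell_i$, because the $r_i$ halve. Together with Step 1, (10) and (12), this gives
$$\mathrm{OPT}\le10\big(48+3\psi+\tfrac32\big)\cdot2Z=(60\psi+990)Z.\qquad\square$$

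## 6. Conclusions

For the DMPTW with open customer windows, we have determined the order of the worst-case gap left by all cuts with at most $k$ customer service times. With arbitrary nonnegative travel times, a formulation in the variables of [1] can have a bounded gap only if some of its inequalities couple $\Omega(\log n)$ service times. This holds however many inequalities it has and however hard they are to separate. Coupling $O(\log n)$ service times is also sufficient.

Under the triangle inequality, the polynomially separable families (8) and (9) already give a constant gap. The constant we obtain is large, and these cuts have not been tested computationally. Both upper bounds use the absence of customer deadlines, and we make no claim about them for closed windows.

## Appendix. Proof of Lemma 2

Choosing breakpoints by a shortest path, and bounding its cost by a random choice, is reminiscent of the tour concatenation analysis of Goemans and Kleinberg [17]. Here the number of steps is limited, and we bound the cost of saving one step.

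By continuity, assume that all $a_j$ are positive. Consider nondecreasing sequences in $\{0,\dots,L\}$. A step from $j$ to $j'>j$ costs $a_j2^{j'-j}$, and a repetition costs nothing. Let $F(m)$ be the least cost of a sequence from $0$ to $L$ with $m$ steps. Unit steps give $F(L)\le2A$. We claim that
$$F(m)\le F(m+1)+\frac{6A\,2^{L/m}}m\qquad(m\ge1).\tag{14}$$

Let $x_0,\dots,x_{m+1}$ attain $F(m+1)$. If this sequence has a repetition, (14) is clear, so suppose it is increasing. For $0\le i\le m$, put
$$I_i=\{x_i,\dots,x_{i+1}\},\qquad\mu_i=\sum_{x_i\le j<x_{i+1}}a_j.$$
For $j\in I_i$, let $f_i(j)$ be the least cost of a sequence $z_p,\dots,z_i$ such that $0\le p\le i$, $z_p=x_p$, $z_i=j$, and $z_h\in I_h$ for all $h$. Put $f_i(j)=\infty$ if there is no such sequence. Note that $f_i(x_i)=0$.

Let $B=\min_{1\le i\le m}f_i(x_{i+1})$, which is finite. A sequence attaining $B$ goes from $x_p$ to $x_{i+1}$ in $i-p$ steps. Substituting it for $x_p,\dots,x_{i+1}$ saves one step, so $F(m)\le F(m+1)+B$. We may assume $B>0$.

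Choose $b$ uniformly in $(0,B)$, and let $j_i$ be the largest $j\in I_i$ with $f_i(j)\le b$. Then $j_0=0$, and $j_i<x_{i+1}$ for all $i$. For $0\le i<m$, the index $j_{i+1}+1$ thus lies in $I_{i+1}$, and
$$f_i(j_i)\le b<f_{i+1}(j_{i+1}+1)\le f_i(j_i)+a_{j_i}2^{j_{i+1}+1-j_i}.$$

Put $U_i=\mu_i2^{j_{i+1}+1-j_i}/B$. If $U_i\le u$, then $b$ lies in one of the intervals
$$\big[f_i(j),\ f_i(j)+uBa_j/\mu_i\big),\qquad x_i\le j<x_{i+1},\quad f_i(j)<\infty.$$
Their total length is at most $uB$. Hence $\Pr(U_i\le u)\le u$ for all $u>0$, and $\mathbb E[\ln U_i]\ge\int_0^1\ln u\,du=-1$.

For some $b$, it follows that $\prod_{i<m}U_i\ge\exp(-m)\ge3^{-m}$. On the other hand, telescoping and the arithmetic–geometric mean inequality give
$$\prod_{i<m}U_i\le\Big(\frac2B\Big)^m2^L\prod_{i<m}\mu_i\le\Big(\frac{2A}{mB}\Big)^m2^L.$$
Thus $B\le6A2^{L/m}/m$, which proves (14).

It remains to sum (14) over $m=k,\dots,L-1$. Let $V=L/k\ge1$. The function $2^{L/x}/x$ is decreasing, and $V/u\le1+V-u$ for $1\le u\le V$. Therefore
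$$\sum_{m=k}^{L-1}\frac{2^{L/m}}m\le\frac{2^V}k+\int_1^V\frac{2^u}u\,du\le\frac{2^V}k+\frac{2^V}V\int_0^\infty(1+v)2^{-v}\,dv\le2^V\Big(\frac1k+\frac4V\Big).$$
Since $F(L)\le2A\le2A\,2^V/V$, we obtain $F(k)\le26A\,2^V(1/k+1/V)$. Deleting repetitions from an optimal sequence gives the required indices. □
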